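# Worst-Case Value of Integrating Staffing and Scheduling in Multiclass Service Systems with Uncertain Arrivals

Claude

*Autonomous unpublished manuscript*

Bodur and Luedtke found that choosing staffing levels and schedules together saves a few percent over a two-step heuristic. We determine how large this advantage can become against the best two-step method, where the first step may apply any fixed staffing rule to each period's forecast. We assume that all server types share one list of schedules, that there are no side constraints, and that volumes are high enough to ignore rounding. Suppose that shifts are paid for at most $L$ periods, there are $J\le L$ customer classes, and each forecast has $K$ scenarios. Then the worst-case cost ratio is of order
$$(JL)^{1/3}+\sqrt{L\min\{K,\sqrt J\}},$$
up to a factor $O(\sqrt{\log L})$, and up to a constant factor when $K=1$. Uncertainty therefore raises the value of integration by a power of $L$: for $J=L$, the exponent grows from $2/3$ to $3/4$. The lower bounds hold even for rules tailored to the instance. The upper bound comes from a new staffing rule, whereas the usual rule can lose a factor approaching $L$ with $O(\log L)$ classes and scenarios.

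*Key words:* Multiskill staffing; shift scheduling; stochastic programming; worst-case analysis

## 1. Introduction

A service system is usually planned in two steps. The forecast for each period is first converted into a target number of servers of each type, and shifts are then bought to cover the targets. The first step is blind to the rest of the shift. It does not know how long a peak will last, or which server types the other periods will request.

Bodur and Luedtke (2014) merge the two steps into one stochastic integer program. They compare it with a two-step heuristic that solves a stochastic linear program (LP) in each period, and report savings of 1–5%, reaching 9% without part-time shifts. This leaves two questions. How far can the savings grow? And how much of them could be recovered by a better first step, without integrating anything?

We answer both by comparing the integrated model with every *staffing rule*, that is, every function from a period's forecast to staffing targets. The same function is applied in each period. We assume a common schedule list and no side constraints. Our upper bounds concern fractional staffing and carry over to integer staffing as volumes grow. Our lower bounds hold for both kinds of staffing.

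Table 1 shows some cases of the result. Here $L$ bounds the paid length of a shift and $J$ is the number of customer classes.

**Table 1. Order of the worst-case ratio between the best two-step cost and the integrated optimum.** The last two entries of the second row are determined up to a factor $(\log L)^{1/4}$.

| Customer counts | $J=1$ | $J=\sqrt L$ | $J=L$ |
|---|---|---|---|
| Known | $L^{1/2}$ | $L^{1/2}$ | $L^{2/3}$ |
| Uncertain, any number of scenarios | $L^{1/2}$ | $L^{5/8}$ | $L^{3/4}$ |

The main construction is the lower bound under uncertainty. On certain days, a single server type can handle every period, but no individual forecast reveals which type it is. We show that a rule must then leave customers unserved, request many servers, or request types that other periods almost never share. Each choice is expensive on some day.

We also give a rule that nearly attains these limits. It assigns some classes to one fixed team of servers and gives each other class its own servers. The rule used in the experiments of Bodur and Luedtke can be much worse, however its weight is tuned.

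Section 2 discusses related work. Section 3 defines the model and states the main theorem. Section 4 proves the upper bounds, Section 5 constructs the worst-case instances, and Section 6 concludes.

## 2. Literature review

Henderson and Mason (1998) treat staffing and scheduling jointly for a single class. For multiskill systems, Bhulai et al. (2008) propose a two-step method, and Avramidis et al. (2010) show by a small example and by simulation that it can be suboptimal. Bodur and Luedtke (2014) obtain similar evidence under uncertain arrivals, using the fluid model of Harrison and Zeevi (2005). These comparisons concern particular heuristics. We know of no earlier worst-case analysis that covers all staffing rules.

The closest theory concerns covering decisions made without seeing the whole demand. Jia et al. (2005) study *universal set cover*, where each of $n$ elements is assigned to a set in advance. They show that the best ratio in the unweighted case has order $\sqrt n$. Bertsimas and Goyal (2012) obtain a square-root guarantee for affine policies in robust covering. Our Lemma 1 is essentially their greedy partition. The trade-off between short and long peaks is a version of the rent-or-buy problem (Karlin et al. 1988). The exponents in Table 1 come from the interaction of these two effects with the scenarios inside each period.

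Our construction under uncertainty draws on two further ideas. Hiding a random set of size about $\sqrt n$ is familiar from submodular optimization (Svitkina and Fleischer 2011). The difficulty of agreeing on a choice from correlated observations is studied by Bogdanov and Mossel (2011). We also use standard tools for limited independence (Alon et al. 1986, Schmidt et al. 1995) and a normalization from Csiszár et al. (1990). The arguments we need are given in full.

## 3. Problem formulation

Let $\mathcal I$, $\mathcal J$ and $\mathcal T$ be the sets of server types, customer classes and periods, with sizes $I$, $J$ and $T$. All types share a list $\mathcal S$ of schedules. Each schedule is a nonempty set of periods, and every period belongs to some schedule. Assigning a server of type $i$ to schedule $s$ costs $c_i\ell_s$, where $c_i>0$ is a wage and the paid length satisfies $|s|\le \ell_s\le L$. Throughout, $L\ge2$ is an integer and logarithms have base two.

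Type $i$ serves class $j$ at rate $\mu_{ij}\ge0$, and an unserved customer of class $j$ costs $p_j>0$. A *forecast* $\lambda=(\lambda^1,\dots,\lambda^K)$ consists of $K$ equally likely vectors of customer counts. The expected abandonment cost of staffing levels $y\in\mathbb R^I_+$ is
$$q(y,\lambda)=\frac1K\sum_{k=1}^K\min_{v,w\ge0}\Big\{\sum_jp_jw_j:\ \sum_i\mu_{ij}v_{ij}+w_j=\lambda_j^k\ \ \forall j,\quad \sum_jv_{ij}\le y_i\ \ \forall i\Big\}.\tag{1}$$
Given forecasts $\lambda_t$ and a weight $\alpha>0$, the integrated model is
$$\min_{x,y\ge0}\Big\{\sum_{i,s}c_i\ell_sx_{is}+\alpha\sum_tq(y_{\cdot t},\lambda_t):\ \sum_{s\ni t}x_{is}\ge y_{it}\ \ \forall i,t\Big\}.\tag{2}$$
Its value is $\nu_{LP}$, or $\nu_{IP}$ if $x$ and $y$ must be integer. The integer version is the sampled model of Bodur and Luedtke without side constraints. Their test instances also use a common schedule list and costs of this form.

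For $u\in\mathbb R^T_+$, let
$$\kappa(u)=\min_{x\ge0}\Big\{\sum_s\ell_sx_s:\ \sum_{s\ni t}x_s\ge u_t\ \ \forall t\Big\}.$$
The function $\kappa$ is nondecreasing, positively homogeneous and subadditive, and
$$\sum_tu_t\le\kappa(u)\le L\sum_tu_t.\tag{3}$$
Write $S(y)=\sum_ic_i\kappa(y_{i\cdot})$ for the scheduling cost and $A(y)=\alpha\sum_tq(y_{\cdot t},\lambda_t)$ for the abandonment cost. Then $\nu_{LP}=\min_y\{S(y)+A(y)\}$.

A *staffing rule* is a function $\phi$ from forecasts to $\mathbb R^I_+$. The associated two-step method sets the targets $y_{\cdot t}=\phi(\lambda_t)$ and buys a cheapest schedule covering them. Let $\nu_\phi$ be its total cost, with abandonments evaluated at the levels the schedule actually provides. Thus the method receives credit for surplus servers, and
$$\nu_\phi\le\bar\nu_\phi:=S(y)+A(y).$$
We prove upper bounds on $\bar\nu_\phi$ and lower bounds on $\nu_\phi$. In our lower-bound instances the cheapest schedule is unique.

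We define the *worst-case value of integration* as
$$\Gamma(J,K,L)=\sup\ \inf_\phi\ \nu_\phi/\nu_{LP}.$$
The supremum is over instances with $\nu_{LP}>0$, at most $J$ classes, at most $K$ scenarios and paid lengths at most $L$. The numbers of types and periods are unrestricted. Because the rule is chosen after the instance, this definition allows any tuning of its parameters.

**THEOREM 1.** *Let $\Gamma=\Gamma(J,K,L)$ and $\Psi=(JL)^{1/3}+\sqrt{L\min\{K,\sqrt J\}}$. There is an absolute constant $c_0>0$ such that the following hold.*

*(a) $\Gamma\le\min\{L,5\Psi\}$.*

*(b) Suppose $J\le L$. Then $\Gamma\ge c_0\Psi/\sqrt{\log L}$. If $K=1$, then $\Gamma\ge\Psi/6$. If $K\le L^{-\epsilon}\sqrt J$ for some $\epsilon>0$, then $\Gamma\ge c_\epsilon\Psi$, where $c_\epsilon>0$ depends only on $\epsilon$.*

*(c) For any $J$, if $K\ge\sqrt{J\log L}$, then*
$$c_0\min\{L,(J/\log L)^{1/4}\sqrt L\}\le\Gamma\le\min\{L,5J^{1/4}\sqrt L\}.$$

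*(d) If $J\le\frac14\log L$, then $\sqrt L/3\le\Gamma\le4\sqrt L$ for every $K$.*

Part (d) shows that the logarithm cannot be removed from the lower bound in (c).

## 4. Staffing methodology

We first analyze the usual rule and then construct better ones. In the upper-bound proofs, $y^*$ minimizes $S+A$, and we write $S^*=S(y^*)$ and $A^*=A(y^*)$. A class that no type can serve adds the same constant to every cost, so these proofs assume there is no such class.

### 4.1. The standard rule

The *standard rule with weight* $\alpha'>0$ selects a minimizer of $c^\top y+\alpha'q(y,\lambda)$, with ties broken toward the smallest $c^\top y$. This is the first step of the heuristic in §5.2 of Bodur and Luedtke (2014).

**PROPOSITION 1.** *The standard rule satisfies $\bar\nu_\phi\le L\nu_{LP}$ with weight $\alpha$, and $\bar\nu_\phi\le(I+\sqrt L)\nu_{LP}$ with weight $\alpha/\sqrt L$.*

*Proof.* Let $y$ be the targets for weight $\alpha/\theta$. Put $b_t=c^\top y_{\cdot t}$ and $a_t=\alpha q(y_{\cdot t},\lambda_t)$, and define $b_t^*,a_t^*$ in the same way from $y^*$. Then
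$$\theta b_t+a_t\le\theta b_t^*+a_t^*.\tag{4}$$
For $\theta=1$, (3) and (4) give $\bar\nu_\phi\le L\sum_t(b_t+a_t)\le L\nu_{LP}$.

Now let $\theta=\sqrt L$. By (4), we can write $y=y'+y''$ with $y',y''\ge0$, $c^\top y'_{\cdot t}\le b_t^*$ and $c^\top y''_{\cdot t}\le a_t^*/\theta$. For each $i$ we have $c_i\kappa(y'_{i\cdot})\le\kappa(b^*)\le S^*$. Applying (3) to $y''$ gives $S(y)\le IS^*+\sqrt LA^*$. Finally, (3) and (4) give $A(y)\le\sqrt LS^*+A^*$. Adding these bounds proves the claim. □

The factor $L$ cannot be improved by tuning the weight.

**PROPOSITION 2.** *Suppose $\binom JK\ge L$ and $\epsilon>0$. There is an instance with $J$ classes, $K$ scenarios and $L$ periods on which the standard rule has $\nu_\phi\ge L\nu_{IP}/(1+\epsilon)$ for every weight.*

*Proof.* Use one schedule covering all periods, with paid length $L$. Set $\alpha=L$ and $p_j=1$, and let all positive service rates equal one. Choose distinct $K$-element sets of classes $R_1,\dots,R_L$. Type $t$ has wage 1 and serves $R_t$. One further type has wage $1+\epsilon$ and serves all classes. In period $t$, scenario $k$ has a single customer, from the $k$th class of $R_t$. One server of the last type serves everyone, so $\nu_{IP}\le(1+\epsilon)L$.

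Consider a staffing vector for period $t$ with total $Y$ that uses a type other than $t$. Replacing it by $\min\{Y,1\}$ servers of type $t$ increases neither wages nor abandonments, and strictly decreases one of them. Hence the rule uses only type $t$. It requests one server if $\alpha'>1$ and none otherwise. In both cases $\nu_\phi=L^2$. □

For example, we may take $K=\lceil\log L\rceil$ and $J=2K$. Theorem 1(a) then provides a rule with ratio $O(\sqrt L(\log L)^{1/4})$, while the standard rule loses nearly $L$.

### 4.2. Teams

A *team* is a nonzero vector $z\in\mathbb R^I_+$ of servers. We treat it as a server type with wage $c^\top z$ and rates $\sum_i\mu_{ij}z_i$. Replacing teams by their members does not increase $S$, because $\kappa$ is subadditive and homogeneous. It does not increase $A$ either, because the members can copy the team's allocation. It therefore suffices to design rules that staff teams.

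Define the best rate per unit wage for class $j$, and the relative efficiency of type $i$, by
$$\gamma_j=\max_i\frac{\mu_{ij}}{c_i},\qquad \eta_{ij}=\frac{\mu_{ij}}{c_i\gamma_j}\in[0,1].$$

**LEMMA 1.** *For every $r\ge1$ there are a set $\mathcal D\subseteq\mathcal J$ and a list of types $i_1,\dots,i_h$, possibly with repetitions, such that $h\le2J/r$ and*
$$\sum_{a=1}^h\eta_{i_aj}\ge1\quad(j\notin\mathcal D),\qquad\qquad\sum_{j\in\mathcal D}\eta_{ij}\le r\quad(i\in\mathcal I).$$

*Proof.* Start with the empty list, and always let $\mathcal D$ be the set of classes with $\sum_a\eta_{i_aj}<1$. While some type has $\sum_{j\in\mathcal D}\eta_{ij}>r$, append it to the list. Each step adds more than $r$ to the sums of the classes currently in $\mathcal D$. A class receives less than 2 in total from the steps that begin while it is in $\mathcal D$. Hence $hr\le2J$. □

We now divide the classes into *groups* and give each group $G$ a team, whose wage we denote by $b_G$.

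- Each $j\in\mathcal D$ forms its own group. Its team consists of $1/c_i$ servers of a type with $\eta_{ij}=1$, so $b_G=1$.
- The remaining classes, if any, form one group. Its team contains $1/c_{i_a}$ servers of type $i_a$ for each $a$, so $b_G=h$.

In both cases, the team serves each class $j$ in its group at rate at least $\gamma_j$.

### 4.3. An improved rule

With $u$ units of its team, the weighted abandonment cost of group $G$ is at most
$$f_G(u,\lambda)=\frac\alpha K\sum_k\min\Big\{\sum_{j\in G}p_j(\lambda_j^k-\gamma_jn_j)^+:\ \sum_{j\in G}n_j\le u,\ n\ge0\Big\}.$$
Set $\theta=\sqrt{L/(h+\min\{K,r\})}$. The *team rule* staffs each group at the smallest minimizer of $\theta b_Gu+f_G(u,\lambda)$ over $u\ge0$. This requires one LP per group and no information about the forecasts of other periods.

**THEOREM 2.** *For every $r\ge1$, the team rule satisfies*
$$\bar\nu_\phi\le\Big(r+h+\sqrt{L(h+\min\{K,r\})}\Big)\nu_{LP},\qquad h\le2J/r.$$

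*Proof.* We first find team levels that imitate $y^*$. Let $v_{ijtk}$ be optimal allocations in (1) for $y^*$, and put
$$n_{jtk}=\frac1{\gamma_j}\sum_i\mu_{ij}v_{ijtk}=\sum_i\eta_{ij}c_iv_{ijtk},\qquad \hat u_{Gt}=\max_k\sum_{j\in G}n_{jtk}.$$
These levels can serve every customer that $y^*$ serves. Writing $\hat f_{Gt}=f_G(\hat u_{Gt},\lambda_t)$, we obtain
$$\sum_{G,t}\hat f_{Gt}\le A^*.\tag{5}$$
Also $\hat u_{Gt}\le\sum_i(\max_{j\in G}\eta_{ij})c_iy^*_{it}$. Thus $\kappa(\hat u_{G\cdot})\le S^*$ for the group $\mathcal J\setminus\mathcal D$. By Lemma 1, the values $\kappa(\hat u_{G\cdot})$ of the other groups sum to at most $rS^*$. Hence
$$\sum_Gb_G\kappa(\hat u_{G\cdot})\le(h+r)S^*.\tag{6}$$
The groups in $\mathcal D$ also satisfy
$$\sum_{j\in\mathcal D}\max_kn_{jtk}\le\sum_k\sum_jn_{jtk}\le Kc^\top y^*_{\cdot t}.$$
Using (3) and the better of the two bounds for these groups gives
$$\sum_{G,t}b_G\hat u_{Gt}\le(h+\min\{K,r\})S^*.\tag{7}$$

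Now let $u_{Gt}$ be the levels chosen by the rule. Their optimality implies
$$f_G(u_{Gt},\lambda_t)\le\theta b_G\hat u_{Gt}+\hat f_{Gt},\qquad b_G(u_{Gt}-\hat u_{Gt})^+\le\hat f_{Gt}/\theta.$$
The second inequality and (3) yield $b_G\kappa(u_{G\cdot})\le b_G\kappa(\hat u_{G\cdot})+(L/\theta)\sum_t\hat f_{Gt}$. Summing over groups and applying (5)–(7), we obtain
$$\bar\nu_\phi\le\big(r+h+\theta(h+\min\{K,r\})\big)S^*+(1+L/\theta)A^*.$$
Substituting $\theta$ completes the proof. □

If each type has at most two skills, as in the long chains tested by Bodur and Luedtke, then $r=2$ gives $h=0$. The ratio is then at most $2+\sqrt{2L}$ for any number of classes and scenarios.

### 4.4. Systems with few classes

When $J$ is very small, we can instead reduce the number of types and apply the standard rule.

**PROPOSITION 3.** *Every instance has a rule with $\bar\nu_\phi\le2(4^J+\sqrt L)\nu_{LP}$.*

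*Proof.* Let $w^*$ maximize $\sum_j\ln w_j$ over the convex hull of the vectors $w^i=(\mu_{ij}/c_i)_j$. Then $w^*$ is positive and is the rate vector of a team with wage 1. First-order optimality gives $\sum_jw^i_j/w_j^*\le J$ for every $i$. The vectors $(\lfloor w^i_j/w_j^*\rfloor)_j$ therefore take at most $\binom{2J}J<4^J$ values. Keep one representative type for each value.

If $i'$ represents $i$, then $w^i\le w^{i'}+w^*$. A server of type $i$ can thus be replaced by $c_i/c_{i'}$ servers of type $i'$ and $c_i$ units of the team. Doing this throughout $y^*$ at most doubles $S$ and does not increase $A$. Now apply Proposition 1 to the instance containing only the representatives and the team. □

## 5. Worst-case instances

All instances in this section have $p_j=1$ and service rates in $\{0,1\}$. The horizon consists of *days* of $L$ periods. Each day has one schedule, which covers the day and has paid length $L$. The second step must therefore hire, for each type and day, the largest target of that day.

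### 5.1. Three kinds of days

Fix the types and classes. Suppose we are given two finite, nonempty lists.

- A list $\mathcal R$ of forecasts. Each has one customer in every scenario, and can be served completely by one server of wage 1.
- A list of *mixed days*. Each can be served completely by one server of wage $g$, where $g$ is rational.

For a rule $\phi$, let $F$ and $W$ be the averages over $\lambda\in\mathcal R$ of the unserved amount $q(\phi(\lambda),\lambda)$ and the wage bill $c^\top\phi(\lambda)$. Let $M$ be the average of $\sum_ic_i\max_t\phi_i(\lambda_t)$ over the mixed days.

**LEMMA 2.** *Suppose that constants $C,D>0$ satisfy*
$$F+\frac WC+\frac M{gD}\ge1\tag{8}$$
*for every rule. Then, for every positive rational $\alpha\le\min\{\sqrt{LC},D\}$, there is an instance on which every rule has $\nu_\phi\ge(\alpha/3)\nu_{IP}$.*

*Proof.* Use $\alpha$ as the weight in (2). For each $\lambda\in\mathcal R$, form a *spike day*, with forecast $\lambda$ in one period and no customers in the others. Also form a *plateau day*, with forecast $\lambda$ in every period. The costs are as follows.

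| Kind of day | Integer solution | Its cost $U$ | Lower bound on average two-step cost |
|---|---|---|---|
| Spike | Hire nobody | $\alpha$ | $LW$ |
| Plateau | Hire one server | $L$ | $\alpha LF$ |
| Mixed | Hire one server | $gL$ | $LM$ |

The first and third bounds count only scheduling cost. The second counts only abandonments, and is valid because a plateau day has no surplus servers.

Choose a positive integer $N$ such that, for each kind, $N/U$ is an integer multiple of the length of its list. Build a horizon with $N/U$ days of each kind, using the members of each list equally often. Then $\nu_{IP}\le3N$, while every rule satisfies
$$\nu_\phi\ge N\Big(\frac{LW}\alpha+\alpha F+\frac Mg\Big)\ge N\alpha\Big(\frac WC+F+\frac M{gD}\Big)\ge N\alpha.\qquad\square$$

The long horizon is needed only to defeat all rules at once. For any particular rule, one of its days already has ratio at least $\alpha/3$.

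### 5.2. Known customer counts

**PROPOSITION 4.** $\Gamma(J,1,L)\ge\frac13\max\{\sqrt L,\ (L\min\{J,L\})^{1/3}\}$.

*Proof.* For the first bound, use one class, one type of wage 1, and the forecast with one customer. Take its plateau day as the only mixed day, with $g=1$. Since $F+W\ge1$, condition (8) holds with $C=1$ and any $D$. Let $\alpha$ approach $\sqrt L$ from below in Lemma 2.

For the second bound, let $n=\min\{J,L\}$, choose a positive rational $\alpha\le(nL)^{1/3}$, and put $g=n/\alpha$. There are $n$ classes. Type $j$ has wage 1 and serves only class $j$. Type 0 has wage $g$ and serves all classes. Forecast $\lambda(j)$ has one customer of class $j$. The only mixed day contains each of these forecasts once and is otherwise empty.

Let $a$ and $b$ be the averages over $j$ of $\phi_0(\lambda(j))$ and $\phi_j(\lambda(j))$. Then
$$F\ge1-a-b,\qquad W\ge ga,\qquad M\ge nb.$$
Thus (8) holds with $C=g$ and $D=n/g=\alpha$. Since $LC=Ln/\alpha\ge\alpha^2$, Lemma 2 applies. Let $\alpha$ approach $(nL)^{1/3}$. □

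### 5.3. Uncertain customer counts

In the preceding example, the flexible type is expensive but easy to identify. We next give all types the same wage and use uncertainty to hide the type that suits the whole day.

**THEOREM 3.** *Let $m\ge1$ and $1\le C\le L$ be integers. If*
$$K\ge mC\qquad\text{and}\qquad J\ge10^5\,m\,L^{3/m}C^2,$$
*then $\Gamma(J,K,L)\ge\sqrt{LC}/9$. The instances have unit wages and at most $J^{m^2+1}$ types.*

*Proof.* We may assume $K=mC$. By Bertrand's postulate there is a prime $d$ with
$$22L^{1/m}\le d\le44L^{1/m}.$$
Choose $n$ with $d^2C\le d^n<d^3C$.

*Classes and forecasts.* The classes are the pairs $(k,a)$ with $1\le k\le K$ and $a\in\mathbb F_d^n$. Their number is less than $md^3C^2\le J$.

We need a linear space $\Omega\subseteq\mathbb F_d^K$ in which any $m$ coordinates of a uniform element are independent and uniform. Since $d^m\ge22^mL\ge K$, we can choose distinct points $\xi_1,\dots,\xi_K\in\mathbb F_{d^m}$. Fix a nonzero $\mathbb F_d$-linear map $\pi:\mathbb F_{d^m}\to\mathbb F_d$. Let $\Omega$ consist of the vectors $(\pi(P(\xi_k)))_k$, where $P$ ranges over polynomials of degree less than $m$ over $\mathbb F_{d^m}$. Polynomial interpolation gives the required independence, and $|\Omega|\le d^{m^2}$.

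Let $\mathcal R$ be the space of $n\times K$ matrices with all rows in $\Omega$. We identify $R\in\mathcal R$, with columns $a_1,\dots,a_K$, with the forecast whose $k$th scenario has a single customer, of class $(k,a_k)$.

*Types.* For $R\in\mathcal R$ and a nonzero direction $\delta\in\mathbb F_d^n$, define the skill set
$$B(R,\delta)=\{(k,a_k+\tau\delta):\ 1\le k\le K,\ \tau\in\mathbb F_d\}.$$
Create one type of wage 1 for each distinct such set, and write $B_i$ for the skill set of type $i$. Each type has $Kd$ skills. The number of types is at most $|\Omega|^nd^n\le J^{m^2+1}$. One server with skills $B(R,\delta)$ serves the forecast $R$ completely.

*Mixed days.* Draw $R_0\in\mathcal R$, $\delta\ne0$ and $\omega_1,\dots,\omega_L\in\Omega$ independently and uniformly. Period $t$ has forecast
$$R_t=R_0+\delta\omega_t^\top\in\mathcal R.$$
The list of mixed days consists of all outcomes of this experiment. The set $B=B(R_0,\delta)$ equals $B(R_t,\delta)$ for every $t$. One server therefore handles the whole day, and $g=1$. For each $t$, the matrix $R_t$ is uniform on $\mathcal R$ and independent of $\delta$.

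*Service within one period.* Fix a rule $\phi$. Let $o_i(R)$ be the number of scenarios of $R$ whose customer can be served by type $i$. For uniform $R\in\mathcal R$, put
$$b=\mathbb E\sum_i\phi_i(R)\,\mathbf 1\{o_i(R)\ge m\}.$$
The expected number of customers served under forecast $R$ is at most $\sum_i\phi_i(R)o_i(R)/K$. We always have $o_i(R)/K\le1$, and this ratio is below $1/C$ when $o_i(R)<m$. Hence
$$1-F\le W/C+b.\tag{9}$$

*Sharing across periods.* We claim that $M\ge Lb/3$. On a mixed day, call type $i$ *special in period $t$* if
$$o_i(R_t)\ge\max\{m,\ |B_i\cap B|/4\}.$$
We estimate the probability of this event under two different conditionings.

First condition on $R_t=R$, where $o_i(R)\ge m$. Write $|B_i\cap B|=o_i(R)+X$, where $X$ counts the pairs $(k,a)\in B_i\cap B$ with $a\ne a_k$. A given pair with $a\ne a_k$ belongs to $B$ exactly when $\delta$ is a nonzero multiple of $a-a_k$. This has probability $(d-1)/(d^n-1)\le d^{1-n}$. Thus
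$$\mathbb E[X\mid R_t=R]\le Kd^{2-n}\le m\le o_i(R).$$
The type is special whenever $X\le3o_i(R)$. By Markov's inequality,
$$\Pr(i\text{ is special in period }t\mid R_t=R)\ge\tfrac23\quad\text{if }o_i(R)\ge m.\tag{10}$$

Next condition on $(R_0,\delta)$. The periods are now independent. Each $o_i(R_t)$ is a sum of $K$ indicators, any $m$ of which are independent, and its mean is $z=|B_i\cap B|/d$. Consequently,
$$\mathbb E\left[\binom{o_i(R_t)}m\,\middle|\,R_0,\delta\right]\le\frac{z^m}{m!}\le\Big(\frac{ez}m\Big)^m.$$
Let $H=\lceil\max\{m,dz/4\}\rceil$. If the type is special in period $t$, then $\binom{o_i(R_t)}m\ge\binom Hm\ge(H/m)^m$. Markov's inequality gives
$$\Pr(i\text{ is special in period }t\mid R_0,\delta)\le\Big(\frac{ez}H\Big)^m\le\Big(\frac{4e}d\Big)^m\le\frac1{2L}.\tag{11}$$

On every mixed day,
$$\max_t\phi_i(R_t)\ge\sum_t\phi_i(R_t)\,\mathbf 1\{i\text{ is special in period }t\text{ and in no other}\}.$$
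Given $(R_0,\delta)$, the event that $i$ is special in no period other than $t$ is independent of $R_t$. By (11), it has probability at least $1/2$. Taking expectations and then using (10), we obtain
$$\mathbb E\max_t\phi_i(R_t)\ge\frac12\sum_t\mathbb E\big[\phi_i(R_t)\mathbf 1\{i\text{ is special in period }t\}\big]\ge\frac L3\,\mathbb E\big[\phi_i(R)\mathbf 1\{o_i(R)\ge m\}\big].$$
Summing over $i$ proves the claim.

The claim and (9) give (8) with $D=L/3$. Since $C\le L$, Lemma 2 applies to every positive rational $\alpha\le\sqrt{LC}/3$. The theorem follows. □

### 5.4. Combining the bounds

*Proof of Theorem 1.* Proposition 1 gives $\Gamma\le L$. This proves the upper bounds in (a) and (c) when $J>L^2$, so suppose $J\le L^2$. Theorem 2 with $r=\sqrt J$ gives
$$\Gamma\le3\sqrt J+\sqrt3\,J^{1/4}\sqrt L\le5J^{1/4}\sqrt L.$$
With $r=(JL)^{1/3}$, we have $h\le2r$ and $Lh\le2r^2$, so
$$\Gamma\le(3+\sqrt2)(JL)^{1/3}+\sqrt{KL}.$$
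The first inequality proves the upper bound in (c), and proves (a) for $K\ge\sqrt J$. The second proves (a) for $K<\sqrt J$.

For the lower bounds, let $m\ge1$ be an integer and set
$$C_m=\min\Big\{L,\ \frac Km,\ \sqrt{\frac{J}{10^5mL^{3/m}}}\Big\}.$$
If $C_m\ge1$, apply Theorem 3 with $C=\lfloor C_m\rfloor\ge C_m/2$. Otherwise use Proposition 4. In both cases,
$$\Gamma\ge\sqrt{LC_m}/13.\tag{12}$$
For $m=\lceil\log L\rceil$ we have $L^{3/m}\le8$. Hence $C_m$ is at least an absolute constant times
$$\min\{L,\ K/\log L,\ \sqrt{J/\log L}\}.$$
This proves the lower bound in (c). If $J\le L$, the last minimum is at least $\min\{K,\sqrt J\}/\log L$. Then (12) and Proposition 4 give the first claim of (b).

The claim for $K=1$ follows directly from Proposition 4. If $J\le L$ and $K\le L^{-\epsilon}\sqrt J$, take $m=\lceil3/(2\epsilon)\rceil$. Then $C_m/K$ is bounded below by a positive constant depending only on $\epsilon$. Again (12) and Proposition 4 apply, completing (b).

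Part (d) follows from Propositions 3 and 4, since $4^J\le\sqrt L$. □

### 5.5. Consequences for the original comparison

**Integer staffing.** Lemma 2 already compares the two-step cost with $\nu_{IP}$. On its instances, using an integer second step is the same as applying the rule $\lceil\phi\rceil$, so the lower bounds remain valid. They also survive multiplication of all counts by any positive integer $\rho$. Indeed, $\nu_{IP}$ grows by at most the factor $\rho$, and a rule $\phi$ costs $\rho$ times as much as the rule $\lambda\mapsto\phi(\rho\lambda)/\rho$ does on the original instance.

For the upper bounds, rounding up the schedule adds at most $\sum_{i,s}c_i\ell_s$. This amount is independent of $\rho$, whereas $\nu_{LP}$ is proportional to $\rho$. The ratios therefore hold for integer staffing up to an additive $O(1/\rho)$, as in Proposition 1 of Bodur and Luedtke.

**Efficient frontiers.** Bodur and Luedtke compare methods by their trade-off between scheduling cost and abandonments. On the instance of Lemma 2, every two-step solution exceeds the integrated optimum by a factor of at least $\alpha/3$ in one of these two criteria. Conversely, take any solution of the fractional model for which both criteria are positive, and choose $\alpha$ so that $S=A$. By Theorem 1(a), some rule is then within a factor $10\Psi$ in both criteria.

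**Substitution of skills.** Bhulai et al. (2008) let a server fill a position that requires a subset of its skills. This does not affect Theorem 3, whose skill sets are distinct and have equal size. In the second construction of Proposition 4, it can be prevented by adding one class without customers, served by every type except type 0.

## 6. Concluding remarks

For a common schedule list without side constraints, and for $J\le L$, we have determined the worst-case value of integration up to a factor $O(\sqrt{\log L})$. The savings observed by Bodur and Luedtke can grow to a power of the shift length against every staffing rule, and uncertainty raises that power. The choice of rule also matters: with few classes, the standard rule can lose nearly $L$ where another loses little more than $\sqrt L$.

These are worst-case statements. The constants in Theorem 3 are large, so it does not predict savings for small call centers. The exact logarithmic factor under uncertainty remains open, as does the case $J>L$ with few scenarios. Our lower bounds also require identical forecasts to receive identical targets. They do not cover methods that look at neighboring periods, or that staff identical periods differently in order to exploit surplus coverage.

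## References

Alon, N., L. Babai, A. Itai. 1986. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* **7**(4) 567–583.

Avramidis, A. N., W. Chan, M. Gendreau, P. L'Ecuyer, O. Pisacane. 2010. Optimizing daily agent scheduling in a multiskill call center. *European J. Oper. Res.* **200**(3) 822–832.

Bertsimas, D., V. Goyal. 2012. On the power and limitations of affine policies in two-stage adaptive optimization. *Math. Programming* **134**(2) 491–531.

Bhulai, S., G. Koole, A. Pot. 2008. Simple methods for shift scheduling in multiskill call centers. *Manufacturing Service Oper. Management* **10**(3) 411–420.

Bodur, M., J. R. Luedtke. 2014. Mixed-integer rounding enhanced Benders decomposition for multiclass service system staffing and scheduling with arrival rate uncertainty. Manuscript of November 13, 2014. Published in revised form in *Management Sci.* **63**(7), 2017.

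Bogdanov, A., E. Mossel. 2011. On extracting common random bits from correlated sources. *IEEE Trans. Inform. Theory* **57**(10) 6351–6355.

Csiszár, I., J. Körner, L. Lovász, K. Marton, G. Simonyi. 1990. Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica* **10**(1) 27–40.

Harrison, J. M., A. Zeevi. 2005. A method for staffing large call centers based on stochastic fluid models. *Manufacturing Service Oper. Management* **7**(1) 20–36.

Henderson, S. G., A. J. Mason. 1998. Rostering by iterating integer programming and simulation. *Proc. 30th Winter Simulation Conf.* 677–684.

Jia, L., G. Lin, G. Noubir, R. Rajaraman, R. Sundaram. 2005. Universal approximations for TSP, Steiner tree, and set cover. *Proc. 37th ACM Sympos. Theory of Computing* 386–395.

Karlin, A. R., M. S. Manasse, L. Rudolph, D. D. Sleator. 1988. Competitive snoopy caching. *Algorithmica* **3** 79–119.

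Schmidt, J. P., A. Siegel, A. Srinivasan. 1995. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.* **8**(2) 223–250.

Svitkina, Z., L. Fleischer. 2011. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM J. Comput.* **40**(6) 1715–1737.
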